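\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\st}{\mathrm{{<}start{>}}}
\newcommand{\en}{\mathrm{{<}end{>}}}
\newcommand{\fs}{\mathrm{fake\_start}}
\newcommand{\fe}{\mathrm{fake\_end}}
\newcommand{\USER}{\mathrm{USER}}
\newcommand{\TOOL}{\mathrm{TOOL}}
\newcommand{\MODEL}{\mathrm{MODEL}}
\newcommand{\WORD}{\mathrm{WORD}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hk}{\hat\kappa}

\title{Learning to Resist Role Spoofing at Every Context Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a role spoofing attack, text inside a tool output passes itself off as a message from the user. \citet{edelman} proved that, for each length bound $T$, a two-layer transformer with weights of order $T\log T$ can identify the true sender under any such attack. They left open whether training finds these weights. We strengthen their theorem in two ways. First, we show that one fixed set of weights in the same architecture works on conversations of every length. Second, we show that stochastic gradient descent finds robust weights in this family, provided the first head is kept concentrated on the previous token. The training conversations can be as short as 13 tokens and need not contain any forged special token, yet the trained model is correct at all lengths and under all injections. This holds from every initialization, and takes polynomially many samples from a small one. Both results come from letting the attention query grow with position. Without this change, we show that training can reach zero loss and still be fooled by a forgery that is no longer than the training data.
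\end{abstract}

\section{Introduction}

A language model agent receives user requests and tool outputs in one stream of tokens. In a \textbf{role spoofing} attack, a tool output imitates a user message, either through its wording or through tokens that resemble the markers of the chat template. The real markers cannot be forged, so an exact defense exists: find the real start of the message and read the role written after it. \citet{edelman} show that deployed models often fail to follow this rule, although a very small transformer can. Their Theorem~A.1 gives, for each $T$, a transformer with two attention layers and one head per layer that follows the rule on all conversations of length at most $T$.

That theorem leaves two gaps. Its weights grow with $T$, and any fixed choice of them is defeated by a long enough message. It is also only an existence statement. The authors note that they have not shown gradient descent to select the weights. They also observe that data without forged markers cannot distinguish the robust rule from a rule that trusts forgeries. So \emph{can training on short conversations without forgeries produce a model that is robust on all conversations?}

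We show that it can. We keep the architecture and position features of \citet{edelman}, and use the position of the query to scale the attention scores. With this change, the constant weights $(\lambda,\kappa,\beta)=(2,2,3)$ give both conclusions of their theorem at every length, with a larger margin (Theorem~\ref{thm:construction}).

Our main result concerns training (Theorem~\ref{thm:training}). We give every token two trainable weights, so that the model has to discover which token marks the start of a message. We train these weights and a recency weight by stochastic gradient descent (SGD), showing each conversation once under each role. The loss is not convex. Even so, from any initialization, all sufficiently late iterates are correct on every conversation of every length, under every injection. The first head's preference for the previous token and the final readout are built in, as in the original construction. We do not claim that they are learned.

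Finally, we identify two ways in which training can leave a model open to attack. Without the position scaling, a model that fits the data perfectly can trust a forged marker that it has never seen. With the scaling, trust that is present at initialization can take exponentially long to remove.

\noindent\textbf{Roadmap.} Section~\ref{sec:construction} gives the construction. Section~\ref{sec:training} states the training theorem and explains why the robust rule is selected. Section~\ref{sec:failures} proves the two negative results. Appendix~\ref{app:proof} contains the proof of the training theorem.

\subsection{Related Work}

\noindent\textbf{Role Spoofing.} \citet{ye} describe prompt injection as confusion about roles, and \citet{chang} and \citet{zhan} study forged chat templates experimentally. Our conversation format, our task and the outline of our circuit come from \citet{edelman}. Their circuit in turn follows the induction head of \citet{olsson}.

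\noindent\textbf{Constructions for Long Contexts.} Role tracking is close to the flip-flop task of \citet{liu}, whose two-layer construction also depends on a maximum length. \citet{hahn} showed that, with fixed weights, bounded inputs and Lipschitz position-wise maps, the influence of a single token vanishes as the context grows. Scaling attention scores with length is a known remedy \citep{chiang}, and we borrow it. \citet{yang} use such scaling, or unbounded position features, to simulate linear temporal logic with weights that do not depend on length. This already gives length-independent role trackers, which use feed-forward layers to round away the errors of soft attention. Our construction has two attention layers and no rounding. None of these constructions comes with a training guarantee.

\noindent\textbf{Training Dynamics.} The bias of gradient descent toward large margins \citep{soudry} was extended to attention by \citet{tarzanagh}, who also show that convergence is only local in general. \citet{vasudeva} obtain global convergence for nearly orthogonal tokens. That assumption fails here, since all conversations share the same template. \citet{wang} prove convergence and length extrapolation for sparse token selection with randomized position encodings. \citet{kawata} are closest to our task. They build the previous token into the embedding, take one gradient step per weight matrix, and determine when copying after a trigger generalizes within a fixed context length. We know of no earlier training guarantee for role tracking or flip-flop retrieval that holds on all inputs of unbounded length.

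\section{Two Layers Track Roles at Every Length}\label{sec:construction}

\subsection{Setting}

A conversation is a sequence of messages
\[
 \st\ [\text{role}]\ {:}\ [\text{content}]\ \en
\]
with roles $\USER$, $\TOOL$ and $\MODEL$. A model message, or \emph{response}, comes directly after a user or tool message. Ordinary content uses a finite vocabulary $\mathcal W$ that contains the three role words and the colon. An attacker may fill user and tool messages with arbitrary strings over $\mathcal W\cup\{\fs,\fe\}$. The tokens $\st$ and $\en$ never occur in content.

A \emph{prefix} $x_1,\dots,x_i$ is a conversation cut inside a response, at its opening colon or at one of its content tokens. We set $x_0=\st$ by convention.

A parameter $\eta\in\{0,1\}$ specifies which rule is to be computed. The \emph{trusted starts} are $\st$ alone if $\eta=0$, and both $\st$ and $\fs$ if $\eta=1$. A \emph{header} is a position that holds $\USER$ or $\TOOL$ and follows a trusted start. Write $u$ for the last header of the prefix. Put $y_\eta=1$ if $x_u=\USER$ and $y_\eta=-1$ otherwise. Thus $y_0$ is the true role of the message before the response, whatever the attacker does, while $y_1$ can be an injected role.

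\subsection{Construction}

\noindent\textbf{Token features.} Let $r_j$ be $1$ at $\USER$, $-1$ at $\TOOL$ and $0$ elsewhere. Each token $x$ also has two real weights $a(x)$ and $b(x)$. The tokens $\USER$ and $\TOOL$ share their weights, and we write $\R$ for either of them.

\noindent\textbf{Layer 1: read the previous token.} Let $\alpha^{(1)}_{jk}$ be the softmax over $k\le j$ of the scores $-\lambda j(j-k-1)^2$. The first layer computes
\[
 g_j=a(x_j)+\sum_{k\le j}\alpha^{(1)}_{jk}\,b(x_k).
\]
For $\lambda\ge2$ and $j\ge2$, put $q=e^{-\lambda j}$. The softmax denominator is at most $1+q+\sum_{d\ge1}q^{d^2}\le1+3q$, so
\begin{equation}\label{eq:leak}
 1-\alpha^{(1)}_{j,j-1}\le3e^{-\lambda j},\qquad
 \alpha^{(1)}_{jj}\ge\tfrac12e^{-\lambda j}.
\end{equation}
At $j=1$ the head reads $x_1=x_0$ exactly.

\noindent\textbf{Layer 2: read the last header.} Let $\alpha_j$ be the softmax over $j\le i$ of
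\begin{equation}\label{eq:score}
 S_j=\kappa j+i\,g_j .
\end{equation}
The model outputs $z_i=\sum_{j\le i}\alpha_jr_j$ and predicts its sign. We call $S_u-S_j$ the \emph{gap} at $j$. The factor $j$ in the first layer and the factor $i$ in the second are our changes to the scores of \citet{edelman}.

\noindent\textbf{Implementation.} Embed position $j$ as $(1,j,j^2,r_j,a(x_j),b(x_j),0)\in\mathbb R^7$. The first head has query $(2\lambda(j^2-j),-\lambda j)$ and key $(k,k^2)$, which give the required scores up to a term independent of $k$. It adds its output to the fifth coordinate. The second head has query $(\kappa,i)$ and key $(j,g_j)$, and writes $z_i$ to the last coordinate. All these maps are linear, and there are no feed-forward or normalization layers. Arithmetic is exact, as in the original theorem.

\subsection{Guarantees}

The second layer multiplies the errors of the first by $i$. The error at an early header is fixed while $i$ is unbounded, so it is not enough for these errors to be small. They must also favor later headers.

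\begin{lemma}[A criterion for all lengths]\label{lem:criterion}
Let $\lambda\ge2$ and $\kappa>0$, and fix $\eta$ and a prefix. Suppose that:
\begin{enumerate}
\item $b$ has a common value $b_*$ on the trusted starts, and there is $c>0$ with $c\le b_*-b(x)\le3c$ for every other token $x$;
\item every position $j$ that is not a header has $g_j\le g_u$, and has $g_j\le g_u-\kappa$ if $j>u$.
\end{enumerate}
Then the gap at every $j\ne u$ is at least $\kappa$, and $y_\eta z_i\ge1-2e^{-\kappa}$.
\end{lemma}

\begin{proof}
Let $j<u$ be a header, so that $u\ge j+2$. By \eqref{eq:leak} and the first condition,
\[
 a(\R)+b_*-g_u\le9c\,e^{-\lambda u}\le\tfrac c2e^{-\lambda j}\le a(\R)+b_*-g_j .
\]
Hence $g_j\le g_u$ for all $j<u$. The gap at $j$ is therefore at least $\kappa(u-j)$ for $j<u$, and at least $\kappa(i+u-j)$ for $j>u$. These bounds are the numbers $\kappa,2\kappa,\dots,(i-1)\kappa$, each occurring once. So $1/\alpha_u\le\sum_{n\ge0}e^{-\kappa n}$, and $y_\eta z_i\ge2\alpha_u-1\ge1-2e^{-\kappa}$.
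\end{proof}

Write $\one_x$ for the indicator vector of the token $x$, with $\USER$ and $\TOOL$ counted as the single token $\R$.

\begin{theorem}[Fixed weights for all lengths]\label{thm:construction}
Let $\lambda\ge2$, $\kappa>0$, $\beta\ge3\kappa/2$ and $\eta\in\{0,1\}$. Set $a=\beta\one_{\R}$ and $b=\beta(\one_{\st}+\eta\one_{\fs})$. Then $y_\eta z_i\ge1-2e^{-\kappa}$ on every prefix of every length. In particular, $(\lambda,\kappa,\beta)=(2,2,3)$ gives $y_\eta z_i>0.72$.
\end{theorem}

\begin{proof}
The first condition of Lemma~\ref{lem:criterion} holds with $c=\beta$. By \eqref{eq:leak}, $g_u\ge\beta(2-3e^{-4})$, while $g_j\le\beta(1+3e^{-4})$ if $j$ is not a header. The difference is at least $\beta(1-6e^{-4})\ge\kappa$.
\end{proof}

\section{How Training Selects the Robust Rule}\label{sec:training}

From here on $\eta=0$ unless we say otherwise, so headers follow real starts.

\subsection{Setting}

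\noindent\textbf{Data.} Fix $T\ge13$. Let $\mu$ be a distribution on prefixes of length at most $T$ whose completed messages have nonempty content. The case of interest is that $\mu$ contains no fake tokens. We assume that $\mathcal W$ has a token $\WORD$ besides the role words and the colon. We also ask that $\mu$ cover a few simple patterns, built from the eight-token prefix
\[
 \omega=\st\ \R\ {:}\ \R\ \en\ \st\ \MODEL\ {:}\ .
\]
Each of the following \emph{core events} must have probability at least $p>0$:
\begin{itemize}
\item $\mathcal C_n$, for $n=8$ and $13\le n\le T$: the prefix has length $n$ and ends with $\omega$.
\item $\mathcal C'_x$, for $x\in\{\R,\MODEL,{:},\WORD\}$: the prefix is $\omega\,x\,\R$.
\end{itemize}
The rest of $\mu$ is arbitrary. For $T=13$ there are six core events, whatever the size of the vocabulary.

\noindent\textbf{Loss.} For a prefix $\pi$, let $\pi^{+1}$ and $\pi^{-1}$ be its copies with $x_u$ set to $\USER$ and to $\TOOL$. Training on both is a form of adversarial training against misleading content, since the same text appears under each role. We use the hinge loss
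\[
 \ell_\pi=\frac12\sum_{y=\pm1}\max\{0,\,1-y\,z_i(\pi^y)\}=1-\alpha_u .
\]
The second equality holds because $|z_i|\le1$ and the two copies have the same attention weights.

\noindent\textbf{Training.} Let $\theta=(\kappa,a,b)$. At step $t$ we draw a fresh $\pi_t\sim\mu$ and set
\[
 \theta_{t+1}=\theta_t-\tau\nabla_\theta\ell_{\pi_t}(\lambda_t,\theta_t).
\]
The first-layer weight $\lambda_t$ may be any function of the earlier samples that respects the lower bound below. For instance, it may be held fixed, or trained together with $\theta$ by projected SGD.

\subsection{The Training Guarantee}

\begin{theorem}[SGD learns the robust rule]\label{thm:training}
There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$, let $0<\tau\le T^{-2}$, and let $\lambda_t\ge\log(CT)$ for all $t$. From any initialization $\theta_0$, with probability at least $1-\delta$, every iterate with
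\[
 t\ \ge\ \frac{e^{CT\|\theta_0\|_\infty}}{\tau}\left(\frac{T}{p\,\delta\,\varepsilon}\right)^{C}
\]
satisfies $y_0z_i\ge1-\varepsilon$ on every prefix of every length, under every injection.
\end{theorem}

Here $T$ bounds only the training lengths. No quantity in the theorem depends on the length of the test conversation, which may also contain tokens that never occur in training. The initialization may be a model that fully trusts fake starts. The proof is in Appendix~\ref{app:proof}.

\subsection{The Shape of the Gradient}\label{sec:gradient}

Put $m_j=\sum_k\alpha^{(1)}_{jk}\one_{x_k}$. The gap at position $j$ of a prefix $\pi$ is $\theta\cdot d_{\pi,j}$, where
\[
 d_{\pi,j}=\bigl(u-j,\ i(\one_{\R}-\one_{x_j}),\ i(m_u-m_j)\bigr),
 \qquad
 -\nabla_\theta\ell_\pi=\sum_{j\ne u}\alpha_u\alpha_j\,d_{\pi,j}.
\]
For $i\le T$ we have $\|d_{\pi,j}\|_\infty\le T$ and $\|d_{\pi,j}\|_1\le5T$. If the first head read the previous token exactly, $d_{\pi,j}$ would equal
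\[
 \hat d_{\pi,j}=\bigl(u-j,\ i(\one_{\R}-\one_{x_j}),\ i(\one_{\st}-\one_{x_{j-1}})\bigr).
\]
These vectors move weight from the other tokens to $\R$ and to $\st$. Any nonnegative combination $\hat\theta=(\hk,\hat a,\hat b)$ of them therefore has the form
\begin{equation}\label{eq:cone}
\begin{aligned}
 \hat a(x)&=-A_x\le0\quad(x\ne\R), & \hat a(\R)&=A=\textstyle\sum_xA_x,\\
 \hat b(x)&=-B_x\le0\quad(x\ne\st),\quad & \hat b(\st)&=B=\textstyle\sum_xB_x .
\end{aligned}
\end{equation}
Its gaps are $\hat\theta\cdot\hat d_{\pi,j}=\hk(u-j)+i\Delta_j$, where
\begin{equation}\label{eq:delta}
 \Delta_j=(A+A_{x_j})\one\{x_j\ne\R\}+(B+B_{x_{j-1}})\one\{x_{j-1}\ne\st\}.
\end{equation}

A token that is absent from training has $B_x=0$. A role word after a fake start thus has $\Delta_j=B$, and it can be more attractive than a role word after any ordinary token. Robustness requires training to make $B$ larger than the data strictly demands.

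Informally, the template supplies this slack. The gradient concentrates on the gaps closest to zero and tends to equalize them. Two headers five tokens apart give the gap $5\hk$, while the last token of $\omega\,x\,\R$ has gap $10(B+B_x)-8\hk$. Raising the second to the level of the first gives $B+B_x\ge1.3\hk$. Since the $B_x$ sum to $B$, four choices of $x$ force $B\ge1.04\hk$. Lemma~\ref{lem:criterion} needs only $B\ge\hk$, at any length.

\section{Two Ways Training Can Leave a Model Spoofable}\label{sec:failures}

In the toy experiments of \citet{edelman}, training against misleading content does not remove the vulnerability to fake structure. We give two mechanisms that produce this outcome, without claiming that either one explains those experiments. In this section $\mu$ is as in Section~\ref{sec:training} and contains no fake tokens.

\begin{proposition}[Scores that do not scale with position]\label{prop:unscaled}
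Replace \eqref{eq:score} by $S_j=\kappa j+g_j$.
\begin{enumerate}
\item For any weights and any first-layer attention, some prefix is misclassified.
\item Let the first head read the previous token exactly, and let $T>11|\mathcal W|+8$. Suppose gradient flow on $L=\mathbb E_{\pi\sim\mu}\ell_\pi$ drives $L$ to zero. Then some prefix of length $T$ with one fake start is misclassified at all large times.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, $|g_j|\le\Gamma$ for a constant $\Gamma$. If $\kappa\ge0$, take a tool message that consists of more than $e^{2\Gamma}$ copies of $\USER$. If $\kappa<0$, take a long user message followed by a tool message, both filled with $\WORD$. At the opening colon of the response, $z_i>0$ and $y_0=-1$ in both cases.

For the second part, let $d$ range over the vectors $\hat d_{\pi,j}$ with the factors $i$ removed, for $\pi$ in the support of $\mu$ and $j\ne u$. Since $L\to0$, every gap $\theta\cdot d$ tends to infinity. So there is a unique $\theta^*$ of least Euclidean norm with $\theta^*\cdot d\ge1$ for all $d$. We apply the usual margin argument for exponentially tailed losses \citep{soudry,lyu}. We have $-\nabla L\cdot\theta^*\ge\mathbb E[\alpha_u(1-\alpha_u)]=(1-o(1))L$, and hence
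\[
 \frac{\mathrm d}{\mathrm dt}\log\frac1L=\frac{\|\nabla L\|_2^2}{L}\ge(1-o(1))\frac{\|\dot\theta\|_2}{\|\theta^*\|_2}.
\]
Every gap is at least $\log(1/L)-O(1)$. By integration, this is at least $(1-o(1))\|\theta\|_2/\|\theta^*\|_2$. Uniqueness now shows that $\theta$ converges in direction to $\theta^*$.

By the KKT conditions, $\theta^*$ is a nonnegative combination of vectors $d$ with $\theta^*\cdot d=1$. It therefore has the form \eqref{eq:cone}, with $B_{\fs}=0$. The two headers of a prefix in $\mathcal C_{13}$ give $5\hk\ge1$. Put $V=|\mathcal W|$. At most $V$ tokens have $B_x>0$, counting $\en$ and counting $\R$ once. If $B>0$, some $x$ has $B_x\ge B/V$, and some tight constraint has $x_{j-1}=x$. For that constraint,
\[
 (1+1/V)B\le\Delta_j=1+\hk(j-u)\le\hk(T+3).
\]
Since $T>11V+8$, this gives $B<\hk(T-8)$, which also holds if $B=0$. Now take the length-$T$ prefix
\[
 \st\ \TOOL\ {:}\ \WORD^{T-12}\ \fe\ \fs\ \USER\ {:}\ \WORD\ \en\ \st\ \MODEL\ {:}\ .
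\]
Under $\theta^*$, the gap at $\USER$ is $B-\hk(T-8)<0$. Only $\TOOL$ and $\USER$ have $r_j\ne0$, so $z_i>0$ at all large times.
\end{proof}

The next result shows that Theorem~\ref{thm:training} must depend exponentially on $\|\theta_0\|_\infty$.

\begin{proposition}[Trust present at initialization]\label{prop:slow}
Use the scores \eqref{eq:score}, with $\lambda_t\ge2$. Start SGD from the weights of Theorem~\ref{thm:construction} with $\eta=1$, $\kappa=\kappa_0>2\log T$ and $\beta=3\kappa_0/2$. For all $t\le\kappa_0e^{\kappa_0/2}/(10\tau T^3)$, the model predicts $y_1$ on every prefix of length at most $T$.
\end{proposition}

\begin{proof}
Define $u$ using $\eta=1$. On training prefixes this agrees with $\eta=0$. By Lemma~\ref{lem:criterion}, all gaps at $\theta_0$ are at least $\kappa_0$, for every $\lambda\ge2$. While $\|\theta_t-\theta_0\|_\infty\le\kappa_0/(10T)$, they stay at least $\kappa_0/2$ on prefixes of length at most $T$. Then $1-\alpha_u\le Te^{-\kappa_0/2}\alpha_u<\alpha_u$, so the model predicts $y_1$, and the next step moves $\theta$ by at most $\tau T^2e^{-\kappa_0/2}$ in the maximum norm. The claim follows by induction on $t$.
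\end{proof}

\section{Conclusion}

Two attention layers with fixed weights can track roles at every length, and SGD can find such weights from short conversations without forged markers. The data does not determine how a forged marker is treated, but the parameterization does. With position-scaled scores, training eventually rejects the marker. With unscaled scores and long training conversations, it can accept the marker.

These results concern a structured family of transformers. We assume a first head that is concentrated on the previous token, a fixed readout, and training pairs in which content says nothing about the role. We do not improve the separate bound of \citet{edelman} for content-based tracking. Whether the same guarantee holds when all weight matrices are trained on next-token prediction remains open.

\subsection*{AI use disclosure}

This paper, including its proofs, was written by an AI system.

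\appendix

\section{Proof of the Training Guarantee}\label{app:proof}

We first compare SGD with an idealized trajectory of the form \eqref{eq:cone}. We then show that the recency weight along this trajectory grows, but cannot outgrow the token weights. Lemma~\ref{lem:criterion} finishes the proof.

Let $\xi\in(0,1)$ be a small absolute constant, chosen at the end. Constants in $O(\cdot)$ are absolute and do not depend on $\xi$. Take $C$ large enough that $3/C^2\le\xi$. Then $\lambda_t\ge2$, and by \eqref{eq:leak} the first head always puts mass at most $\xi/T^2$ away from the previous token. So $\|d_{\pi,j}-\hat d_{\pi,j}\|_1\le4\xi/T$ on training prefixes. Every training prefix has $i\ge8$, and its headers are at least five positions apart. Set
\[
 \zeta=\xi/T^3,\qquad N=T\|\theta_0\|_\infty+\log\frac{T}{p\,\delta\,\xi}.
\]

\subsection{An Idealized Trajectory}

At step $t$, let $F_t=\mathbb E_{\pi\sim\mu}[\alpha_u(1-\alpha_u)]$. A pair $(\pi,j)$, with $\pi$ in the support of $\mu$ and $j\ne u$, is \emph{active} if
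\[
 \alpha_j\ge\zeta(1-\alpha_u)\qquad\text{and}\qquad\alpha_u\alpha_j\ge\zeta F_t .
\]
Let $X_t$ and $Y_t$ be the sums of $\alpha_u\alpha_j$ over the active and the inactive pairs $(\pi_t,j)$, respectively. Define
\[
 W_t=\tau\sum_{s<t}X_s,\qquad
 \hat\theta_t=\tau\sum_{s<t}\ \sum_{j:\,(\pi_s,j)\text{ active}}\alpha_u\alpha_j\,\hat d_{\pi_s,j},
\]
where each inner sum is evaluated at step $s$. We use the notation of \eqref{eq:cone} and \eqref{eq:delta} for $\hat\theta_t$, and drop the time index when it is clear. The \emph{ideal gaps} and their minimum are
\[
 G_{\pi,j}=\hk(u-j)+i\Delta_j,\qquad M_\pi=\min_{j\ne u}G_{\pi,j}.
\]

\begin{lemma}[Comparison with SGD]\label{lem:compare}
There is an absolute constant $C_1\ge1$ such that, with probability at least $1-\delta$, the following hold for all $t$, where $E_t=C_1(N+\xi W_t)$.
\begin{enumerate}
\item $W_t\ge\frac\tau4\sum_{s<t}F_s-\log(2/\delta)$ and $\|\theta_t-\hat\theta_t\|_\infty\le E_t$.
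\item If $(\pi,j)$ is active, then $M_\pi\ge G_{\pi,j}-E_t$.
\item Each core event contains a prefix $\pi'$, called its \emph{witness}, such that $F_t\ge e^{-|M_{\pi'}|-E_t}$ and $|M_{\pi'}|\ge|G_{\pi,j}|-E_t$ for every active pair $(\pi,j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the past. The pairs that fail a given one of the two tests contribute at most $T\zeta F_t$ to the mean of $Y_t$. So $Y_t$ has conditional mean at most $2T\zeta F_t$, and $X_t$ has conditional mean at least $F_t/2$.

On $[0,1]$ we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. Hence, for variables $Z_s\in[0,1]$ with conditional means $\bar Z_s$, both $\exp\sum_{s<t}(Z_s-2\bar Z_s)$ and $\exp\sum_{s<t}(\bar Z_s/2-Z_s)$ are supermartingales. By Ville's inequality, a nonnegative supermartingale that starts at $1$ ever reaches $2/\delta$ with probability at most $\delta/2$. So with probability at least $1-\delta$, for all $t$,
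\[
 \sum_{s<t}X_s\ge\frac14\sum_{s<t}F_s-\log\frac2\delta,\qquad
 \sum_{s<t}Y_s\le4T\zeta\sum_{s<t}F_s+\log\frac2\delta .
\]
Together these give $\sum_{s<t}Y_s\le16T\zeta\sum_{s<t}X_s+2\log(2/\delta)$. Using $\tau\le T^{-2}$,
\[
 \|\theta_t-\hat\theta_t\|_\infty\le\|\theta_0\|_\infty+\frac{4\xi W_t}{T}+\tau T\sum_{s<t}Y_s=\frac{O(N+\xi W_t)}{T}.
\]
This proves the first part. Let $D_{\pi,j}=\theta_t\cdot d_{\pi,j}=\log(\alpha_u/\alpha_j)$ be the true gap on a training prefix. Since $\|\hat\theta_t\|_\infty\le TW_t$,
\begin{equation}\label{eq:gaperror}
 |D_{\pi,j}-G_{\pi,j}|\le5T\|\theta_t-\hat\theta_t\|_\infty+4\xi W_t=O(N+\xi W_t).
\end{equation}

If $(\pi,j)$ is active, then $\alpha_j\ge\zeta\alpha_{j'}$ for all $j'\ne u$, so $D_{\pi,j'}\ge D_{\pi,j}-\log(1/\zeta)$. With \eqref{eq:gaperror}, this proves the second part.

For the third part, use the identity $\alpha_u\alpha_j=\max\{\alpha_u,\alpha_j\}^2e^{-|D_{\pi,j}|}$. Among the training prefixes in the core event, let $\pi'$ minimize $\alpha_u(1-\alpha_u)$. Let $j'\ne u$ minimize $D_{\pi',j'}$. One of $\alpha_u$ and $\alpha_{j'}$ is the largest attention weight on $\pi'$, and so is at least $1/T$. Thus
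\[
 F_t\ge pT^{-2}e^{-|D_{\pi',j'}|}.
\]
Every active pair has $e^{-|D_{\pi,j}|}\ge\zeta F_t$. Both claims now follow from \eqref{eq:gaperror} and $\log(T^2/(p\zeta))=O(N)$.
\end{proof}

The rest of the proof is deterministic and takes place on this event.

\subsection{Recency Cannot Outgrow the Token Weights}

Say that position $j$ has \emph{type A} if $x_j\ne\R$, and \emph{type B} if $x_{j-1}\ne\st$. A header has neither type, and every other position has at least one. The \emph{weight} of a sampled active pair is $\tau\alpha_u\alpha_j$. Per unit of weight, the pair adds $u-j$ to $\hk$. It also adds $i$ to $A$ if it has type A, and $i$ to $B$ if it has type B. Define
\[
 P=A+A_{\MODEL},\qquad h=\min\left\{\tfrac45P,\ \tfrac{25}{26}B\right\}.
\]
Since $P\le2A$,
\begin{equation}\label{eq:AB}
 \min\{A,B\}\ge\tfrac58h .
\end{equation}
The quantities $A$, $B$, $h$, $W$ and $E$ are nondecreasing in time. One step changes each of $\hk$, $A$, $B$ and $h$ by at most $1$, and $E\ge1$.

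\begin{lemma}[Active pairs]\label{lem:active}
At every step, $F\ge e^{-6|\hk|-E}$, and every active pair satisfies
\begin{equation}\label{eq:six}
 |G_{\pi,j}|\le6|\hk|+E .
\end{equation}
If some pair $(\pi,j)$ in which $j$ is a header is active, then $\hk\le h+10E$.
\end{lemma}

\begin{proof}
The witness of $\mathcal C_{13}$ has $u=7$ and another header at position $2$. All its ideal gaps are at least $-6|\hk|$, and one of them equals $5\hk$. So its minimum gap has absolute value at most $6|\hk|$. Part~3 of Lemma~\ref{lem:compare} gives the first two claims.

Now let $(\pi,j)$ be active, with $j$ a header. We may assume $\hk>10E$. Then $G_{\pi,j}\ge5\hk$. By Lemma~\ref{lem:compare}, $M_\pi>0$, and every witness $\pi'$ has $|M_{\pi'}|\ge5\hk-E>4\hk$. Therefore, for every witness,
\begin{equation}\label{eq:jump}
 M_{\pi'}\ge-4\hk\quad\Longrightarrow\quad M_{\pi'}\ge5\hk-E .
\end{equation}

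We first apply this along the events $\mathcal C_n$. A $\MODEL$ token after $\st$ has $\Delta=P$. Let $Q$ be the value of $\Delta$ at a colon after $\MODEL$, and put
\[
 \varphi(n)=\min\{nP-5\hk,\ nQ-6\hk\}.
\]
In $\pi$, the role token and the colon of the last response lie at least five and six positions after $u$. Since $M_\pi>0$ and $\pi$ has length at most $T$, we get $\varphi(T)>0$.

In the witness of $\mathcal C_n$ we have $u=n-6$. Its last two ideal gaps have minimum $\varphi(n)$, and all the others are at least $-4\hk$. So if $\varphi(n)\ge-4\hk$, then \eqref{eq:jump} applies to this witness and gives $\varphi(n)>0$. In turn, $\varphi(n)>0$ implies $\varphi(n')\ge-4\hk$ for all $n'\ge n/3$. Descending through $n=T,T-1,\dots,13,8$, we find that all ideal gaps of $\omega$ are at least $5\hk-E$.

Positions $7$ and $4$ of $\omega$ give
\[
 8P\ge10\hk-E,\qquad 16B\ge8(B+B_{:})\ge7\hk-E .
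\]
Thus $\frac45P\ge\hk-E$. Since $A\ge P/2$ and $\hk>10E$, we also get $\min\{A,B\}\ge0.4\hk$.

The witness of $\mathcal C'_x$ has length $10$, and its only header is $u=2$. Its ideal gaps are therefore at least $10\cdot0.4\hk-8\hk=-4\hk$. By \eqref{eq:jump}, its last position gives $10(B+B_x)\ge13\hk-E$. Summing over the four choices of $x$ and using $\sum_xB_x\le B$ gives $50B\ge52\hk-4E$. Hence $h\ge\hk-E$.
\end{proof}

Positions other than headers can also move $\hk$. They raise $A$ or $B$ at a faster rate, and this soon makes them inactive.

\begin{lemma}[Bounds on recency]\label{lem:upper}
At every step, $-O(E)\le\hk\le h+O(E)$.
\end{lemma}

\begin{proof}
Fix a time $t$ and a sign $\sigma$. Put $H=h$ if $\sigma=1$ and $H=0$ if $\sigma=-1$. We must show that $\sigma\hk_t\le H_t+O(E_t)$. Let $s\le t$ be the last time with $\sigma\hk_s\le H_s+10E_s$. It exists because $\hk_0=0$. Assume $s<t$, and let $K=\max_{s<r\le t}\sigma\hk_r$. Note that $K>H_t\ge H_s$.

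Consider a step $r$ with $s<r<t$, and an active pair that increases $\sigma\hk$, so that $\sigma(u-j)>0$. Its position $j$ is not a header. For $\sigma=1$ this follows from Lemma~\ref{lem:active}, and for $\sigma=-1$ it holds because $j>u$. By \eqref{eq:six},
\[
 |\hk_r|\,|u-j|+i\Delta_j\le6|\hk_r|+E_r .
\]
Since $|\hk_r|>10E_r$ and $i\ge8$, it follows that $|u-j|\le6$ and $\Delta_j\le\frac58K+E_t$.

If the pair has type A, then $A_r\le\frac58K+E_t$, and the pair adds to $\sigma\hk$ at most $\frac34$ of what it adds to $A$. Now $A$ is nondecreasing, grows by at most $1$ per step, and has $A_s\ge\frac58H_s$ by \eqref{eq:AB}. Its total growth over the steps $r>s$ with $A_r\le\frac58K+E_t$ is therefore at most $\frac58(K-H_s)+2E_t$. The same argument applies to type B. Allowing $1$ for step $s$ itself, we obtain
\[
 K\le H_s+10E_t+1+2\cdot\tfrac34\left(\tfrac58(K-H_s)+2E_t\right)
 \le H_s+\tfrac{15}{16}(K-H_s)+14E_t .
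\]
So $\sigma\hk_t\le K\le H_t+224E_t$.
\end{proof}

\subsection{Growth of the Weights}

\begin{lemma}[The weights grow together]\label{lem:growth}
At every step,
\[
 B\le7\hk+O(E),\qquad W/8-O(E)\le\hk\le6W+O(E).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:six}, an active pair has $i\Delta_j\le(i+6)|\hk|+E$, and so
\begin{equation}\label{eq:cap}
 \Delta_j\le2|\hk|+E .
\end{equation}
Lemma~\ref{lem:upper} gives both $|\hk|\le h+O(E)$ and $|\hk|\le\hk+O(E)$.

Fix $t$. If $A_t>0$, apply \eqref{eq:cap} at the last step before $t$ that changed $A$. A pair of type A was active at that step, so $A_t\le2h_t+O(E_t)$. Likewise $B_t\le2h_t+O(E_t)$.

Next, let $r$ be the last step before $t$ that changed $A$ or $B$. By \eqref{eq:AB} and \eqref{eq:cap}, $\frac58h_r\le2\hk_r+O(E_r)$. After step $r$ only headers contribute, so $h$ stays constant and $\hk$ does not decrease. Hence $h_t\le\frac{16}5\hk_t+O(E_t)$. If there is no such step, then $h_t=0\le\hk_t$ and the same bound holds. This proves the bound on $B$.

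Per unit of weight, a header adds at least $5$ to $\hk+A+B$, and any other position adds at least $u-j+i\ge2$. Therefore
\[
 2W\le\hk+A+B\le5h+O(E)\le16\hk+O(E).
\]

Finally, when $\hk>E$, \eqref{eq:six} shows that every active pair has $u-j\le6$. Counting from the last time at which $\hk\le E$, we get $\hk_t\le E_t+1+6W_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:training}]
Let $W^*=N/\xi+10\log(2/\varepsilon)$.

\noindent\textbf{Robustness once $W_t\ge W^*$.} At such a time $E=O(\xi W)$. For small enough $\xi$, Lemma~\ref{lem:growth} gives $\hk\ge W/9$, and so $E=O(\xi\hk)$. By Lemmas~\ref{lem:compare}, \ref{lem:upper} and~\ref{lem:growth},
\[
 |\kappa-\hk|=O(\xi\hk),\qquad h\ge(1-O(\xi))\hk,\qquad\|b\|_\infty\le B+E=O(\hk),
\]
where $(\kappa,a,b)=\theta_t$ are the actual weights.

Take any prefix, of any length and with any injection, and define $\Delta_j$ by \eqref{eq:delta}. At every position the first head puts mass at most $\xi$ away from the previous token. Hence
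\[
 |g_u-g_j-\Delta_j|=O(E+\xi\|b\|_\infty)=O(\xi\hk).
\]
A position $j$ that is not a header falls into one of three cases:
\begin{itemize}
\item It has type B. Then $\Delta_j\ge B\ge\frac{26}{25}h$. This case includes every token the attacker writes.
\item It holds $\MODEL$ and follows $\st$. Then $\Delta_j=P\ge\frac54h$.
\item It is $j=1$, which precedes $u$. Then $\Delta_j\ge A\ge\frac58h$.
\end{itemize}
For small enough $\xi$, the second condition of Lemma~\ref{lem:criterion} follows.

For every $x\ne\st$, the difference $b(\st)-b(x)$ is within $2E$ of $B+B_x$, and $0\le B_x\le B$. For small enough $\xi$ we have $B\ge8E$, so the first condition holds with $c=B-2E$. We also have $\kappa\ge W/10\ge\log(2/\varepsilon)$. Lemma~\ref{lem:criterion} now gives $y_0z_i\ge1-\varepsilon$. All the requirements on $\xi$ are absolute, and we fix a value that meets them.

\noindent\textbf{Time to reach $W^*$.} Suppose $W_t<W^*$. For $s<t$ we have $E_s=O(W^*)$, and $|\hk_s|=O(W^*)$ by Lemmas~\ref{lem:upper} and~\ref{lem:growth}. Lemma~\ref{lem:active} gives $F_s\ge e^{-O(W^*)}$. By part~1 of Lemma~\ref{lem:compare},
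\[
 t\le\frac4\tau\left(W^*+\log\frac2\delta\right)e^{O(W^*)}=\frac{e^{O(W^*)}}{\tau}.
\]
With $\xi$ fixed, $W^*$ is at most an absolute constant times $T\|\theta_0\|_\infty+\log(T/(p\delta\varepsilon))$. So for large enough $C$, every $t$ in the statement of the theorem has $W_t\ge W^*$.
\end{proof}

\end{document}
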